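# Frequent Re-solving with an Endogenous Markov State: Noise Lowers the Regret to $T^{3/4}$, and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online resource allocation with an endogenous Markov state, Chen (2026) showed that re-solving the stationary LP in every round can incur linear regret at a degenerate optimum, whereas infrequent re-solving incurs $O(\sqrt T)$. In that example the optimal stationary policy consumes resources deterministically. We ask whether the failure survives random consumption. Suppose that the consumption of the binding resources has a nonsingular asymptotic covariance. We prove that the worst-case regret of frequent re-solving with lexicographic tie-breaking is then $\widetilde\Theta(T^{3/4})$. The upper bound holds for any number of resources and states, and the lower bound needs only two resources and four states. The regret drops to $\widetilde O(\sqrt T)$ if only one resource binds, or if the induced kernel stays irreducible under small changes of capacity. All these bounds hold for every rule for acting at states to which the LP assigns no mass. In particular, no such rule can repair frequent re-solving.

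## 1 Introduction

Suppose that an operator runs a computing cluster on daily budgets of tokens and machine time. After every request, she recomputes the best steady way to spend what is left. When tokens accumulate, her plan may move the cluster for a while into a regime that uses them faster, and the same plan says how to come back. But the plan is replaced after the next request, and its successor may contain no way back.

Chen (2026) formalized this situation by adding a controlled Markov state to online resource allocation, and compared two policies. Frequent re-solving (FR) solves a stationary LP in each of the $T$ rounds, and infrequent re-solving (IR) solves it $O(\log\log T)$ times. At a unique but degenerate optimum, IR has $O(\sqrt T)$ regret, while FR can have $\Omega(T)$ regret.

The counterexample and the numerical experiments behind this conclusion share a special feature. At the degenerate point, consumption under the optimal policy is deterministic. The inventory therefore stays within $O(1)$ of the exact level at which the LP solution changes its support. With random consumption, it would typically be of order $\sqrt T$ away from that level. This leads to our question.

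> *Is frequent re-solving still worse than infrequent re-solving when consumption is random, and if so, by how much?*

### 1.1 Main contributions

Let $\Sigma$ be the asymptotic covariance of the consumption of the binding resources under the optimal stationary policy. Table 1 gives the answer.

| Policy | $\Sigma$ singular | $\Sigma\succ0$ | $\Sigma\succ0$, and one binding resource or persistent irreducibility |
|---|---|---|---|
| FR, any completion rule | $\Theta(T)$ | $\widetilde\Theta(T^{3/4})$ | $\widetilde\Theta(\sqrt T)$ |
| IR (Chen, 2026) | $O(\sqrt T)$ | $O(\sqrt T)$ | $O(\sqrt T)$ |

*Table 1: Worst-case regret under Assumption 3.1. A completion rule chooses the action at states of zero LP mass. Tildes hide powers of $\log T$. The $\sqrt T$ lower bound is due to Bumpensanti and Wang (2020), and the linear lower bound for null completion to Chen (2026).*

**Noise rules out linear regret.** If $\Sigma\succ0$, FR has $\widetilde O(T^{3/4})$ regret (Theorem 4.1). The exponent does not depend on the number of resources. We assume nothing about the dynamics outside the optimal target class, which may be irreversible.

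**Noise does not close the gap.** With two resources and $\Sigma$ equal to the identity, FR can earn $\Omega(T^{3/4})$ less than IR (Theorem 5.1). In Chen's example, FR is stranded in a state of zero LP mass, where it takes the null action. In ours, FR is caught in a cycle of states that all have positive mass, so the completion rule is irrelevant.

Informally, the exponent arises as follows. The LP spends a surplus of resource 1, of order $\sqrt T$, on a closed set of states, an *island*. It uses the bridge to and from the island only while resource 2 is short. There are about $T^{2/3}$ rounds in which the shortage has order $T^{1/6}$, and in each of them FR crosses the bridge with probability about $T^{-5/6}$. With probability about $T^{-1/12}$, noise then removes the shortage, and hence the bridge, until the surplus is spent. So FR is trapped with probability about $T^{-1/4}$.

**Islands are necessary.** If the LP solutions near the nominal capacity have no islands, or if only one resource binds, noise restores $\widetilde O(\sqrt T)$ regret.

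**Technique.** We measure time by a clock that advances by $1/Q$ when the LP plans $Q$ more visits to the current state. Over a short stretch of this clock, every planned flow changes by at most a constant factor plus noise, even across changes of basis. We then show that the planned visit counts, viewed as a density over inventories, dominate the occupation measure of FR outside the target class. Combined with a local smoothing estimate, this gives the exponent $3/4$.

### 1.2 Related work

Without a state, frequent re-solving has bounded regret under nondegeneracy (Jasin and Kumar, 2012) and regret of square-root order under degeneracy (Bumpensanti and Wang, 2020; Chen, Li and Ye, 2024). Infrequent schedules are studied by Bumpensanti and Wang (2020) and Li, Wang and Zhang (2024), and degeneracy with continuous random consumption by Zhang (2026). Secomandi (2008) relates the benefit of re-solving to sequential consistency. Lemma A.1(a) is an elementary property of that kind.

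**Markov dependence.** The closest work is Chen (2026), whose model, policies and assumptions we use. Our lower bound builds on its observation that a new LP solution can drop a recovery action. To our knowledge, no sublinear bound for FR at a degenerate optimum was known in this model.

Re-solving is also studied for many parallel Markov processes (Brown and Zhang, 2025; Gast and Narasimha, 2024). In that setting Yan, Wang and Ying (2024) treat degeneracy by Gaussian approximation. There the LP describes a population, whereas here a single trajectory can be cut off from the plan.

We use several classical tools: Hoffman's (1952) error bound, the matrix-tree theorem (Chaiken, 1982), Tanaka's local-time argument, and Lindeberg's method with Poisson correctors.

## 2 Model and benchmarks

There are $T$ rounds, $m$ resources, and finite sets $\mathcal S,\mathcal J,\mathcal A$ of states, requests and actions. The initial state is fixed, and the initial inventory is $B_1=T\rho$ with $\rho>0$.

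In round $t$ the decision maker sees the state $S_t$ and an independent request $j$ with known law $p>0$, and chooses an action $a$. She earns $r(S_t,j,a)\ge0$ and consumes $c(S_t,j,a)\in\mathbb R_+^m$. The next state has law $P(\cdot\mid S_t,a)$. A null action earns and consumes nothing. The process ends after round $T$, or after the first round that exhausts a resource. We write $B_t$ for the inventory, $H_t=T-t+1$ for the remaining horizon, and $V_T^\pi$ for the expected reward of a policy $\pi$.

For a capacity ratio $\beta\ge0$, the stationary LP is
$$
\begin{aligned}
G(\beta)=\max_{z,q\ge0}\ &\sum_{s,j,a}r(s,j,a)z_{sja}\\
\text{s.t. }\ &\sum_a z_{sja}=p_jq_s,\qquad q_{s'}=\sum_{s,j,a}P(s'\mid s,a)z_{sja},\\
&\sum_sq_s=1,\qquad \sum_{s,j,a}c(s,j,a)z_{sja}\le\beta .
\end{aligned}
$$
Where $q_s>0$, an optimizer induces the policy $\pi_\beta(a\mid s,j)=z_{sja}/(p_jq_s)$ and a state kernel $K_\beta$.

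The regret of $\pi$ is $\Phi_T-V_T^\pi$, where $\Phi_T$ is the transient fluid benchmark of Chen (2026). We need only the following facts:
$$
\sup_\pi V_T^\pi\le\Phi_T,\qquad (T-1)G(\rho)\le\Phi_T\le TG(\rho)+O(1).\tag{1}
$$
The first and last inequalities are Lemmas 2.1 and 2.2 of that paper. The middle one holds because $T-1$ times a stationary optimizer, with a terminal null action at the initial state, is feasible for the transient LP.

## 3 Regularity assumptions

The first assumption is in force throughout. Under it, IR has $O(\sqrt T)$ regret (Chen, 2026, Theorem 5.2).

**Assumption 3.1 (Uniqueness, irreducibility and entrance).** The LP $G(\rho)$ has a unique optimizer $(z^*,q^*)$. The kernel $K^*=K_\rho$ is irreducible on $\mathcal R^*=\{s:q_s^*>0\}$. A fixed entrance policy reaches $\mathcal R^*$ in finite expected time.

Let $I^*$ be the set of resources that bind at $z^*$, and let $d=|I^*|$. Run $\pi_\rho$ from $q^*$ with unlimited resources, and define
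$$
\Sigma=\lim_{n\to\infty}\frac1n\operatorname{Cov}\big(\text{total consumption of the resources in }I^*\text{ in }n\text{ rounds}\big).
$$
Both the requests and the transitions can contribute to $\Sigma$.

**Assumption 3.2 (Noise).** The matrix $\Sigma$ is positive definite.

The last condition is used only where stated.

**Assumption 3.3 (Persistent irreducibility).** For every $\beta$ near $\rho$, the kernel $K_\beta$ of the selected optimizer is irreducible on $\{s:q_s(\beta)>0\}$.

## 4 Frequent re-solving under noise

### 4.1 Algorithm

FR first runs the entrance policy. In each later round $t$, it selects an optimizer of $G(B_t/H_t)$ and follows the induced policy. If that optimizer has $q_{S_t}=0$, a *completion rule* chooses the action. Chen (2026) uses the null action. We allow any nonanticipating rule.

A selector is *lexicographic* if it breaks ties by optimizing the LP variables one after another in a fixed order. If the LP has a unique optimizer at every ratio, every selector is lexicographic.

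### 4.2 Performance

**Theorem 4.1 (Regret of FR under noise).** Suppose Assumptions 3.1 and 3.2 hold and the selector is lexicographic. For every completion rule:

1. $\Phi_T-V_T^{\rm FR}=\widetilde O(T^{3/4})$.
2. If $d\le1$ or Assumption 3.3 holds, then $\Phi_T-V_T^{\rm FR}=\widetilde O(\sqrt T)$.

The proof is in Appendix A. Part 2 shows that no one-resource instance with $\Sigma>0$ can reproduce Chen's counterexample.

## 5 Lower bounds

### 5.1 Nonsingular covariance

The exponent in Theorem 4.1 cannot be improved, even by changing the selector or the completion rule.

**Theorem 5.1.** There is a four-state, two-resource instance that satisfies Assumption 3.1, has $\Sigma$ equal to the identity, and has the following property. For every selector and every completion rule,
$$
\Phi_T-V_T^{\rm FR}\ \ge\ V_T^{\rm IR}-V_T^{\rm FR}\ =\ \Omega(T^{3/4}).
$$

In this instance every state can be reached from every other. The loss is thus caused by re-solving and not by an irreversible transition.

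### 5.2 Singular covariance

Assumption 3.2 cannot be weakened to $\Sigma\ne0$.

**Proposition 5.2.** There is a five-state instance with two binding resources that satisfies Assumption 3.1, has $\Sigma$ of rank one, and has $V_T^{\rm IR}-V_T^{\rm FR}=\Omega(T)$ for every selector and every completion rule.

Both results are proved in Appendix B.

## 6 Conclusion

With lexicographic tie-breaking, linear regret of FR requires a combination of binding resources whose consumption has zero asymptotic variance. The advantage of IR does not. With noise in every direction, the worst-case exponent of FR is $1/2$ for one binding resource and $3/4$ in general. We have not determined whether the logarithmic factors are needed, and our upper bound does not cover arbitrary discontinuous selectors.

## Appendix A. Proof of Theorem 4.1

Throughout, $T$ is large. The positive constants $C$ and $\kappa$ depend only on the instance and the selector, and may change from line to line. A quantity is *negligible*, written $\mathrm{negl}$, if it is uniformly $O(T^{-b})$ for every $b$. Let $\mathcal O=\mathcal S\setminus\mathcal R^*$, and define the deviation
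$$X_t=(B_t-H_t\rho)_{I^*}\in\mathbb R^d .$$

By Markov's inequality, entrance takes more than $\sqrt T$ rounds with probability $O(T^{-1/2})$. At a cost of $O(\sqrt T)$, we may therefore restart time at entrance and assume that $S_1\in\mathcal R^*$ and $|B_1-T\rho|\le C\sqrt T$.

We use Hoffman's bound in the following form: the distance from a point to a fixed nonempty polyhedron is at most a constant times the point's total violation of the defining constraints.

### A.1 Geometry of the LP solutions

Call a triple $e=(s,j,a)$ an *edge at* $s_e=s$. Write $c(e)$ and $P(\cdot\mid e)$ for its data, $P_e\psi=\sum_{s'}P(s'\mid e)\psi(s')$, and $e_t$ for the edge executed in round $t$.

Vectors $y$ have one coordinate for each edge and one slack coordinate $y_i$ for each resource. We also use $e$ for a generic coordinate. Put $Q_s(y)=\sum_{j,a}y_{sja}$. With sums over edges, define
$$
\mathsf Dy=\Big(\big(\textstyle\sum_ay_{sja}-p_jQ_s(y)\big)_{s,j},\ \big(Q_{s'}(y)-\sum_eP(s'\mid e)y_e\big)_{s'}\Big),
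$$
$$
\mathsf Ry=\Big(\big(\textstyle\sum_ec_i(e)y_e+y_i\big)_i,\ \sum_ey_e\Big).
$$
Call $y$ *balanced* if $\mathsf Dy=0$. A balanced vector satisfies
$$
\sum_e y_e\big(\psi(s_e)-P_e\psi\big)=0\quad\text{for every }\psi:\mathcal S\to\mathbb R.\tag{A.1}
$$
Under any policy,
$$
\mathsf D\mathbf 1_{e_t}=(\text{a bounded martingale difference})+(0,\ \mathbf 1_{S_t}-\mathbf 1_{S_{t+1}}).\tag{A.2}
$$

Let $Y(B,H)$ be the selected optimizer over $\{y\ge0:\mathsf Dy=0,\ \mathsf Ry=(B,H)\}$. For $H>0$, it is $H$ times the selected solution of $G(B/H)$, with its slacks. We call such vectors *plans*, and put $y^t=Y(B_t,H_t)$. If $Q_{S_t}(y^t)>0$, FR executes each edge $e$ at $S_t$ with probability $y^t_e/Q_{S_t}(y^t)$.

**Lemma A.1.** Let $y$ be a plan.

- (a) Every balanced $y'\ge0$ supported in $\operatorname{supp}y$ is a plan.
- (b) The map $(\mathsf D,\mathsf R)$ is injective on vectors supported in $\operatorname{supp}y$.
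- (c) The map $Y$ is Lipschitz on $\mathbb R_+^{m+1}$.

*Proof.* If (a) fails, $v=Y(\mathsf Ry')-y'$ is a lexicographically improving direction. It satisfies $\mathsf Dv=0$, $\mathsf Rv=0$, and $v\ge0$ outside $\operatorname{supp}y$. Then $y+\delta v$ beats $y$ for small $\delta>0$. If (b) fails with kernel vector $v$, one of $y\pm\delta v$ beats $y$. By (a) and (b), finitely many closed convex cones cover $\mathbb R^{m+1}_+$, and $Y$ is linear on each. This gives (c). ∎

Let $y^*=Y(\rho,1)$ and $\mathcal E^*=\operatorname{supp}y^*$. The coordinates in $\mathcal E^*$ are *nominal*; they include the nonbinding slacks. No nominal edge starts in $\mathcal O$ or can lead to $\mathcal O$.

For $x\in\mathbb R^d$, padded with zeros, define
$$\phi(x)=Y(H\rho+x,H)-Hy^*\qquad\text{for large }H.$$
By Lemma A.1 this does not depend on $H$. The map $\phi$ is Lipschitz and positively homogeneous, and its values are balanced.

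Call a plan *local* if its support contains $\mathcal E^*$. We may add a large multiple of $y^*$ to a local plan, and then adjust its nonbinding slacks, without leaving the set of plans. Hence a local plan with horizon $H$ and deviation $X$ satisfies
$$
y_e=Hy_e^*+\phi_e(X)\quad\text{for all coordinates except the nonbinding slacks.}\tag{A.3}
$$

Call a coordinate set $\mathcal E\supseteq\mathcal E^*$ *full* if $\mathsf R$ maps the signed balanced vectors supported in $\mathcal E$ onto $\mathbb R^{m+1}$. The set of all coordinates is full. Define
$$
\Gamma(x)=\max_{\mathcal E\text{ full}}\ \min_{e\in\mathcal E\setminus\mathcal E^*}\phi_e(x).
$$
This measures how far $x$ is from a change of support. If $\mathcal E^*$ is full, then $\Gamma\equiv\infty$. Otherwise $\Gamma$ is Lipschitz.

**Lemma A.2.**

- (a) A plan that is positive on a full set vanishes outside that set.
- (b) For each non-full $\mathcal E\supseteq\mathcal E^*$, there are $\nu\in\mathbb R^d\setminus\{0\}$ and $h:\mathcal S\to\mathbb R$ with two properties. First, $|\nu\cdot x|\le C\max_{e\notin\mathcal E}\phi_e(x)$ for all $x$. Second, each increment of $\nu\cdot X_t-h(S_t)$ is a bounded martingale difference plus $O(\mathbf 1\{e_t\notin\mathcal E\})$.
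- (c) The set $\{\Gamma\le\gamma\}$ lies within distance $C\gamma$ of a fixed finite union of hyperplanes.

*Proof.* (a) Some balanced vector supported in the full set has the same image under $\mathsf R$ as the plan. By Lemma A.1(b), it equals the plan.

(b) There are $\tilde\nu\ne0$ and $\eta$ such that $\tilde\nu\cdot\mathsf Rv=\eta\cdot\mathsf Dv$ for all $v$ supported in $\mathcal E$. Testing with $y^*$ and with the nonbinding slacks shows that $\tilde\nu\cdot(B,H)=\nu\cdot(B-H\rho)_{I^*}$ for some $\nu\ne0$. Evaluating $\tilde\nu\cdot\mathsf R-\eta\cdot\mathsf D$ at $\phi(x)$ gives the first property. Evaluating it at $\mathbf 1_{e_t}$ and using (A.2) gives the second, with $h$ the state part of $\eta$.

(c) If $\Gamma(x)\le\gamma$, the set $\mathcal E^*\cup\{e:\phi_e(x)>\gamma\}$ is not full. Apply (b). ∎

### A.2 Stopping control

Set $L=\lceil\log^2T\rceil$ and $M=L^6\sqrt T$.

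A *stage* $I$ is a maximal interval of rounds on which $\min(t,H_t)\in[n,2n)$, where $n=n_I$ is a power of two. There are $O(\log T)$ stages. Let $H_I=\min_{t\in I}H_t$. Then $n\le H_I$, $|I|\le2n$, and $H_t\le3H_I$ on $I$. Put $\ell_I=n_I/(LM)$. We use the following parameters:
$$
\begin{array}{lll}
\text{Part 1:}&k_0=\lceil M^{2/3}\rceil,&k_I=\max(k_0,\ell_I);\\
\text{Part 2:}&k_0=L^2,&k_I=\infty.
\end{array}
$$
In both parts, $\lambda=L^2\sqrt{k_0}$.

The *clock* of round $t$ is $\theta_t=\min\{1,1/Q_{S_t}(y^t)\}$. The clock of a set of rounds is the sum of their clocks. An *excursion* is a maximal run of rounds in $\mathcal O$, and it is *launched* in the preceding round.

For an interval of rounds, let $w$ count the executed edges, with zero slack coordinates. Let $\bar w_e$ be the sum of the conditional probabilities of executing $e$. Fix a small constant $\varepsilon\le1/4$, chosen in Lemma A.3. Let $\zeta$ be the first round $t$ at whose beginning one of the following holds.

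- **(S1)** $H_t\le LM$.
- **(S2)** Some interval of $k$ rounds before $t$ has $|\mathsf Dw|+|w-\bar w|>L\sqrt k$, or has $w_e>2\bar w_e+L$ for some $e$.
- **(S3)** $\sum_{u\le t}\theta_u>L^2$.
- **(S4)** Round $t$ belongs to an excursion launched in a stage $I$, and this excursion, counted through round $t$, has clock above $\varepsilon$ or more than $k_I$ rounds.

This stop is only for the analysis. Condition (S2) has negligible probability, by (A.2), Azuma's inequality, the supermartingale $\exp(w_e-2\bar w_e)$, and a union bound. One round changes the quantities in (S2) by $O(1)$. So on *every* interval in $[1,\zeta)$, they obey the corresponding upper bounds with $2L$ in place of $L$.

**Lemma A.3 (Stability).** For small enough $\varepsilon$, the following holds. Suppose $[t,t+k)\subseteq[1,\zeta)$ has clock at most $\varepsilon$ and exhausts no resource. Then for every coordinate $e$,
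$$
w_e\le\tfrac12y^t_e+CL\sqrt k,\qquad \tfrac12y^t_e-CL\sqrt k\le y_e^{t+k}\le y_e^t+CL\sqrt k .
$$

*Proof.* Let $k\ge1$. Let $w^u$ be the counts on $[t,u)$, and put $\Delta=\max_{t\le u\le t+k}|y^u-(y^t-w^u)|$. Then $y_e^u\le y_e^t+\Delta$. Edge $e$ has conditional probability at most $y_e^u\theta_u$ in round $u$. Hence
$$
w^u_e\le2\varepsilon(y_e^t+\Delta)+2L.\tag{A.4}
$$
So the negative part of $y^t-w^u$ is $O(\varepsilon\Delta+L)$. This vector is nonpositive outside $\operatorname{supp}y^t$, and its image under $\mathsf D$ is $O(L\sqrt k)$.

By Hoffman's bound, it lies within $C(\varepsilon\Delta+L\sqrt k)$ of a balanced $y'\ge0$ supported in $\operatorname{supp}y^t$. By Lemma A.1(a), $y'$ is a plan. Since $\mathsf R(y^t-w^u)=(B_u,H_u)$ and $Y$ is Lipschitz, we get $\Delta\le C(\varepsilon\Delta+L\sqrt k)$, with $C$ independent of $\varepsilon$. Choose $\varepsilon\le1/(2C)$ and use (A.4). ∎

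Let $N_t$ count the edges executed before round $t$.

**Lemma A.4 (Confinement).** For all $t\le\zeta$, $|N_t-(t-1)z^*|\le CM/\sqrt L$. Moreover, no resource is exhausted, $|X_t|\le M$, and $y^t_e\ge H_ty_e^*/2$ for all $e\in\mathcal E^*$.

*Proof.* The first claim implies the others. It gives $|X_t|\le M$ and $B_t\ge H_t\rho-M>0$. If we lower each nonbinding inventory to at most $H_t\rho_i$, the plan is within $CM=o(H_t)$ of $H_ty^*$. By Lemma A.1(a), restoring these inventories only adds slack.

We prove the first claim by induction on $t$. By the inductive hypothesis and (S4), no round before $t$ exhausts a resource or has clock above $\varepsilon$.

*Step 1: non-nominal coordinates.* These are $O(\sqrt T)$ in round 1. By (S3), we can split $[1,t)$ greedily into $O(L^2)$ intervals of clock at most $\varepsilon$. By Lemma A.3, the non-nominal coordinates stay below $CL^3\sqrt T$, and non-nominal edges are executed at most $M_0=CL^5\sqrt T$ times in total.

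*Step 2: nominal coordinates.* Put $x_u=X_u/H_u$. For $u<t$, let $z^u$ be the edge part of $y^u/H_u$. For edges at $\mathcal R^*$, let $\pi^u_e=z_e^u/Q_{s_e}(z^u)$. Every edge vector $v$ with zero sum satisfies
$$
|v|\le C\Big(|\mathsf Dv|+\sum_{e\text{ at }\mathcal O}|v_e|+\sum_{e\text{ at }\mathcal R^*}|v_e-\pi^u_eQ_{s_e}(v)|\Big).\tag{A.5}
$$
Indeed, with the nominal probabilities in place of $\pi^u$, the right side vanishes only if $Q(v)$ is $K^*$-invariant with zero mass. Irreducibility then forces $v=0$. This proves (A.5) for the nominal probabilities, and $\pi^u$ is within $O(1/L)$ of them.

Take $[t_0,t_1)\subseteq[1,t)$ of length at most $\delta H_{t_0}$, where $\delta\le1/2$, and let $\omega=\max_{t_0\le u\le t_1}|x_u-x_{t_0}|$. By (A.3), $|\pi^u-\pi^{t_0}|\le C\omega$ on this interval. For a prefix with $k$ rounds and counts $w$, (A.5), (S2) and Step 1 give
$$
|w-kz^{t_0}|\le C(M_0+k\omega).\tag{A.6}
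$$
The binding slacks are non-nominal, so $z^{t_0}$ consumes the binding resources at rate $\rho_{I^*}+x_{t_0}+O(M_0/H_{t_0})$. Therefore $X_{t_0+k}=H_{t_0+k}x_{t_0}+O(M_0+k\omega)$. For a small constant $\delta$, this yields $\omega\le CM_0/H_{t_0}$.

Cover $[1,t)$ by $O(\log T)$ such intervals, with geometrically decreasing $H_{t_0}$. Summing gives $|x_u|\le CM_0/H_u$ throughout. By (A.3) and (A.6), each interval then has $|w-kz^*|\le CM_0$. The total error is $O(M_0\log T)=O(M/\sqrt L)$. ∎

In particular, all plans up to round $\zeta$ are local, and the completion rule is not used before $\zeta$. FR earns at least $(T-H_\zeta)G(\rho)-CM$. By (1),
$$
\Phi_T-V_T^{\rm FR}\le C\,\mathbb E[H_\zeta]+CM.\tag{A.7}
$$

### A.3 Excursions along large flows are short

A *base round* is a round $t<\zeta$ with $S_t\in\mathcal R^*$. Fix a large constant $C_1$. For each base round, the pigeonhole principle gives $\lambda_t\in[\lambda,\bar\lambda]$ such that no coordinate of $y^t$ lies in $(\lambda_t,C_1\lambda_t]$. Here $\bar\lambda$ is a fixed multiple of $\lambda$.

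Call a coordinate *thin* if $y_e^t\le\lambda_t$, and *thick* otherwise. Nominal coordinates are thick. Call the base round, and any excursion it launches, *critical* if $\Gamma(X_t)\le\bar\lambda$.

The *thick part* of $t$ consists of the rounds $u\le\min(\zeta,t+k_0)$ of the excursion launched at $t$ for which no thin edge was executed in $[t,u)$. It is empty if no excursion is launched. Let $\Theta_t$ be its clock and $\Lambda_t$ its number of rounds.

**Lemma A.5.** Conditionally on the history at a base round $t$:

- (a) $\mathbb E\Theta_t\le C/H_t$ and $\mathbb E\Lambda_t\le CM/H_t$.
- (b) A thin edge is executed in round $t$ or in its thick part with probability at most $C\lambda/H_t$. This probability is zero if $t$ is not critical.
- (c) Except with negligible probability, $\Theta_t\le\varepsilon$ and $\Lambda_t<k_0$.

*Proof.* *Step 1: a fixed comparison flow.* Hoffman's bound gives a balanced $\bar y\ge0$ that vanishes on thin coordinates and satisfies $|\bar y-y^t|\le C\lambda_t$. For large $C_1$, it is within a factor 2 of $y^t$ on thick coordinates. By Lemma A.1(a), it is a local plan.

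Let $u$ be in the thick part. By (S4), Lemma A.3 applies to $[t+1,u)$, and $L\sqrt{k_0}=o(\lambda)$. Hence
$$
\bar y_e/8\le y_e^u\le8\bar y_e\ \text{ for thick }e,\qquad y^u_e\le2\lambda_t\ \text{ for thin }e.\tag{A.8}
$$

Let $\mathcal U\subseteq\mathcal O$ be the set of states reachable from $\mathcal R^*$ along thick edges. Since $\bar y$ is balanced, each of them can return to $\mathcal R^*$ along thick edges, and no other state leads into $\mathcal U\cup\mathcal R^*$ along a thick edge. For $f\ge0$ on $\mathcal U$, let $g\ge0$ vanish outside $\mathcal U$ and solve
$$
\sum_{e\text{ at }s}\bar y_e\big(g(s)-P_eg\big)=f(s),\qquad s\in\mathcal U.\tag{A.9}
$$
Applying (A.1) to $g$ and to $g^2$ gives
$$
\sum_{e\text{ at }\mathcal R^*}\bar y_eP_eg=\sum_sf(s),\qquad
\frac12\sum_{e,s'}\bar y_eP(s'\mid e)\big(g(s_e)-g(s')\big)^2=\sum_sf(s)g(s).\tag{A.10}
$$
Restrict the second sum to a thick path from a maximizer of $g$ to $\mathcal R^*$. This gives $\max g\le C\sum_sf(s)/\lambda$.

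*Step 2: changing flows.* For any weights $y'$ in the box $[\bar y/8,8\bar y]$, let $g_{y'}$ solve (A.9) with $y'$ in place of $\bar y$. By the matrix-tree theorem, each entry of the inverse of this system is a ratio of polynomials in $y'$ with nonnegative coefficients and degree at most $|\mathcal S|$. Hence $g_{y'}\le Cg$.

Let $\hat g$ be the solution with the largest coordinate sum over the box. Then
$$\sum_{e\text{ at }s}y'_e\big(\hat g(s)-P_e\hat g\big)\ge f(s)$$
for every $y'$ in the box and every $s\in\mathcal U$. Otherwise, switching to the weights $y'$ at $s$ alone would increase the solution.

Consider the process equal to $\hat g(S_u)$ in the thick part and to zero afterwards. By (A.8), its expected decrease in round $u$ of the thick part is at least $f(S_u)\theta_u$. Consequently, from any round of the thick part, the expected remaining sum of $f(S_u)\theta_u$ is at most $C\max g$. From round $t$, the expected sum is at most $C\sum_sf(s)/H_t$, by (A.10) and Lemma A.4.

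*Step 3: the three claims.* Take $f=1$, and then $f(s)=Q_s(\bar y)$. For the second choice, $f(S_u)\theta_u\ge\kappa$ by (A.8), and $\sum_sf(s)\le CM$. This proves (a).

In round $t$ and in the thick part, a thin edge has conditional probability at most $C\lambda$ times the clock of the round. This gives the bound in (b). If $t$ is not critical, the thick coordinates contain a full set. By (A.8) and Lemma A.2(a), the thin coordinates then remain zero.

For (c), we use the following consequence of Markov's inequality. If the terms of an adapted nonnegative sum and all its conditional expected remainders are at most $b$, then the sum exceeds $4bi$ with probability at most $2^{-i}$. For $\Theta_t$ we can take $b=C/\lambda$. For $\Lambda_t$ in Part 1, we can take $b=CM/\lambda\le Ck_0/L^2$. In Part 2, it suffices to show that $\max g\le C$ when $f(s)=Q_s(\bar y)$.

If $d=0$, then $\mathcal U$ is empty. If $d=1$, the non-nominal part of $\bar y$ is a multiple of that of $\phi(1)$ or $\phi(-1)$. The multiple cancels in (A.9), so $g$ is bounded.

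Now suppose Assumption 3.3 holds. Let $v$ span an extreme ray of the cone of nonnegative balanced vectors supported in $\operatorname{supp}\bar y$. For small $\delta$, the vector $y^*+\delta v$ is a plan with capacity ratio near $\rho$. So if $v$ has mass on a set $\mathcal V\subseteq\mathcal O$, it has positive flow out of $\mathcal V$. There are finitely many supports and rays. Hence the $\bar y$-flow out of every $\mathcal V\subseteq\mathcal O$ is at least $\kappa\sum_{s\in\mathcal V}Q_s(\bar y)$.

Growing $\mathcal V$ from $\{s\}$ one state at a time, we obtain a path from $s$ to $\mathcal R^*$ whose transitions all carry flow at least $\kappa Q_s(\bar y)$. By (A.10), the solution for $f=Q_s(\bar y)\mathbf 1_s$, which is largest at $s$, is at most $C$. Sum over $s$. ∎

### A.4 Time spent near a change of support

**Lemma A.6.** Let $J$ be an interval of at most $3n$ rounds, and let $\gamma\ge1$. The expected number of base rounds $t\in J$ with $\Gamma(X_t)\le\gamma$ is at most $CL^3\gamma\sqrt n$.

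*Proof.* We may assume that $\gamma\le\sqrt n$. Split $J\cap[1,\zeta)$ greedily into $O(L^2)$ blocks of clock at most $\varepsilon$. Their endpoints are stopping times. Condition on the start $t_0$ of one block.

Let $A=C_2L\sqrt n$, with $C_2$ large. Call a non-full set $\mathcal E\supseteq\mathcal E^*$ *eligible* if $y_e^{t_0}\le A$ for all $e\notin\mathcal E$. Suppose $t$ is in the block and $\Gamma(X_t)\le\gamma$. The set $\mathcal E^*\cup\{e:y_e^t>\gamma\}$ is not full, and it is eligible by Lemma A.3. Its process $\xi_t=\nu\cdot X_t-h(S_t)$ from Lemma A.2 satisfies $|\xi_t|\le C\gamma$. It therefore suffices to fix an eligible $\mathcal E$ and count the base rounds with $|\xi_t|\le C\gamma$.

Extend the block by $|\mathcal S|$ rounds. By Lemma A.3, edges outside $\mathcal E$ are executed at most $CA$ times in it. Thus $\xi$ is a martingale with bounded increments plus a process of total variation at most $CA$.

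For a large constant $C_3$, take a convex 1-Lipschitz $C^1$ function $F$ with $F''=1/(2C_3\gamma)$ on $[-2C_3\gamma,2C_3\gamma]$. Writing $\Delta\xi_t=\xi_{t+1}-\xi_t$, we have
$$
F(\xi_{t+1})-F(\xi_t)\ge F'(\xi_t)\Delta\xi_t+\frac\kappa\gamma(\Delta\xi_t)^2\,\mathbf 1\{|\xi_t|\le C_3\gamma\}.
$$
Summing over the extended block gives
$$
\mathbb E\sum_t(\Delta\xi_t)^2\,\mathbf 1\{|\xi_t|\le C_3\gamma\}\le C\gamma(\sqrt n+A).\tag{A.11}
$$

Since $\nu^\top\Sigma\nu>0$, some nominal transition changes $\xi$. Otherwise $\nu\cdot X_t$ would stay bounded under $\pi_\rho$. By Lemma A.4 and the Lipschitz property of $Y$, nominal edges have probabilities bounded below during the $|\mathcal S|$ rounds starting at a base round. By irreducibility, one of these rounds has $|\Delta\xi|\ge\kappa$ with probability at least $\kappa$.

So the expected count is at most a constant times the left side of (A.11). Sum over eligible sets and blocks. ∎

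Lemmas A.5 and A.6 suffice for Part 2. The next two lemmas give the sharp exponent in Part 1.

### A.5 Domination of the excursion occupation measure

In this subsection and the next, we are in Part 1 with $d\ge1$. Fix a stage $I$ with $\ell=\ell_I\ge k_0$, and write $n=n_I$ and $H=H_I$. Let $I^+$ consist of $I$ and the $n/2$ preceding rounds. Then $H_t\ge H$ on $I^+$, and an excursion launched in $I^+$ has at most $2\ell+1$ rounds up to and including $\zeta$.

Let $\square=[-\frac12,\frac12]^d$. For $s\in\mathcal O$, abbreviate $Q_s(x)=Q_s(\phi(x))$. For an interval $J\subseteq I^+$, define
$$
\begin{aligned}
\mu_J(x)&=\mathbb E\,\#\{\text{base rounds }t\in J:\ X_t\in x+\square\},\\
\chi_J(s,x)&=\mathbb E\,\#\{u\le\zeta\text{ in excursions launched in }J:\ S_u=s,\ X_u\in x+\square\}.
\end{aligned}
$$
Both vanish for $|x|>2M$. Integrating them over $x$ counts each round once.

**Lemma A.7.** For every $s\in\mathcal O$ and $x_0\in\mathbb R^d$,
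$$
\chi_J(s,x_0)\le\frac CH\big(Q_s(x_0)+1\big)\sup_{|x-x_0|\le C\ell}\mu_J(x).
$$

*Proof.* Let $D$ bound the one-round change of $X$, and let $K_0=(D+\sqrt d)\sum_e\operatorname{Lip}(\phi_e)$. Give each excursion round the weight $\exp(-2K_0\vartheta)$, where $\vartheta$ is the clock of the earlier rounds of its excursion. By (S4), all weights up to round $\zeta$ are at least $\exp(-2K_0\varepsilon)$. Let $\chi^i$ be the weighted version of $\chi_J$ that counts only the first $i$ rounds of each excursion.

Choose $C_4$ such that $Q_{S_t}(y^t)\ge H/C_4$ in the base rounds of $I^+$. Let $\bar\mu$ be $C_4/H$ times the supremum of $\mu_J$ within distance $D(2\ell+1)$ of $x_0$. We show by induction on $i\le2\ell+1$ that
$$
\chi^i(s,x)\le\bar\mu\big(Q_s(x)+K_0\big)\qquad\text{whenever }|x-x_0|\le D(2\ell+1-i).
$$
The case $i=0$ is trivial.

Consider an arrival at $s'\in\mathcal O$ along an edge $e$, with new deviation in $x'+\square$. The edge is non-nominal, and the previous deviation $X$ lies in $x_e+\square$, where $x_e=x'+(c(e)-\rho)_{I^*}$. We claim that such arrivals contribute at most
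$$
\bar\mu\,P(s'\mid e)\sup_{X\in x_e+\square}\phi_e(X)\tag{A.12}
$$
to $\chi^{i+1}(s',x')$.

If $e$ is at $\mathcal R^*$, this follows from (A.3) and the definition of $\bar\mu$. If $e$ is at $s\in\mathcal O$, the previous round precedes $\zeta$. In that round $e$ has probability $\phi_e(X)/Q_s(X)$, and the weight is multiplied by $\exp(-2K_0/Q_s(X))$. The claim follows from the inductive hypothesis, because
$$
Q_s(x_e)+K_0\le Q_s(X)+2K_0\le Q_s(X)\exp\big(2K_0/Q_s(X)\big).
$$

Since $\phi(x')$ is balanced, $\sum_eP(s'\mid e)\phi_e(x')=Q_{s'}(x')$. Summing (A.12) over $e$ therefore gives at most $\bar\mu(Q_{s'}(x')+K_0)$. This completes the induction. ∎

### A.6 Local smoothing

**Lemma A.8.** Uniformly in $x$,
$$
\mu_I(x)\le C\ell^{-d}\,\mathbb E\,\#\{\text{base rounds }t\in I^+:\ |X_t-x|\le L^2\ell\}+\mathrm{negl}.
$$

*Proof.* *Step 1: a test function.* Since $K^*$ is irreducible, the Poisson equation gives $v:\mathcal R^*\to\mathbb R^d$ such that $X_t+v(S_t)$ is a martingale under $\pi_\rho$. Let $\Sigma(s)$ be its one-step covariance at $s$, so that $\sum_sq_s^*\Sigma(s)=\Sigma$. Solve a second Poisson equation, $A-K^*A=\Sigma(\cdot)-\Sigma$, in symmetric matrices. Extend $v$ and $A$ by zero on $\mathcal O$.

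Write $\mathcal N(x;V)$ for the centered Gaussian density with covariance $V$, and set
$$
g_k(x)=\mathcal N(x;k\Sigma),\qquad \Psi_k(s,x)=\mathcal N\big(x+v(s);\,k\Sigma+A(s)\big).
$$
Let $K$ be a large integer. In Steps 1 and 2, only constants written $C_K$ depend on it. For $k\ge K$ we have $\kappa g_{k/2}\le\Psi_k(s,\cdot)\le Cg_{2k}$.

In one round, with $k$ decreasing by one, the argument of $\mathcal N$ changes by a bounded vector $\delta$, and its covariance changes by $E=A(s')-A(s)-\Sigma$. Since $\partial_V\mathcal N=\frac12\nabla^2\mathcal N$, Taylor's formula shows that $\Psi$ changes by
$$
\delta\cdot\nabla\mathcal N+\tfrac12\langle\delta\delta^\top+E,\nabla^2\mathcal N\rangle+O(k^{-3/2}g_{2k}).
$$
This change is always $O(k^{-1/2}g_{2k})$. Under $\pi_\rho$, the first two terms have mean zero, by the two Poisson equations. In a base round of $I^+$, FR differs from $\pi_\rho$ by $O(M/H)$ in total variation.

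So for $k>K$ and $u\in I^+$ with $u<\zeta$, the conditional mean of $\Psi_{k-1}(S_{u+1},X_{u+1}-x)-\Psi_k(S_u,X_u-x)$ is at most
$$
C\,g_{2k}(X_u-x)\times\begin{cases}k^{-3/2}+k^{-1/2}M/H,&S_u\in\mathcal R^*,\\ k^{-1/2},&S_u\in\mathcal O.\end{cases}\tag{A.13}
$$

*Step 2: a recursion.* Define
$$F_J(x)=\mathbb E\sum_{\text{base }t\in J}g_{K/2}(X_t-x),$$
so that $\mu_J\le C_KF_J$. Let $N=\lceil\ell^2\rceil$. Let $J'$ be $J$ extended backwards by $N+\lceil M\rceil$ rounds, and suppose $J'\subseteq I^+$. Put $\bar F=\sup_{|x'-x|\le L\ell}F_{J'}(x')$.

Fix $K<k\le K+N$. Let $u$ range over $J$ shifted back by $k-K$ rounds, subject to $u<\zeta$. Since $g_{2k}=g_{2k-K/2}*g_{K/2}$,
$$
\mathbb E\sum_{u:\,S_u\in\mathcal R^*}g_{2k}(X_u-x)\le\bar F+\mathrm{negl}.
$$
All length limits in (S4) are at most $M$, so the remaining rounds $u$ belong to excursions launched in $J'$. By Lemma A.7,
$$
\mathbb E\sum_{u:\,S_u\in\mathcal O}g_{2k}(X_u-x)\le C\sum_s\int g_{3k}(x'-x)\chi_{J'}(s,x')\,dx'\le C_K\frac MH\bar F+\mathrm{negl}.
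$$
In both displays, the negligible term accounts for Gaussian tails beyond distance $L\ell/2$.

For each $t\in J$, telescope $\Psi_{K+t-u}(S_u,X_u-x)\mathbf 1\{u<\zeta\}$ from $u=t-N$ to $u=t$. Stopping can only lower this quantity, because $\Psi\ge0$. Sum over $t$, and use (A.13) and the two displays. For the initial terms in $\mathcal R^*$, use $g_{2(K+N)}\le C\ell^{-d}$. We obtain
$$
F_J(x)\le C\ell^{-d}\,\mathbb E\,\#\{\text{base }u\in J':|X_u-x|\le L\ell\}+\Big(\frac C{\sqrt K}+C_K\frac{\ell M}H\Big)\bar F+\mathrm{negl}.
$$

*Step 3: iteration.* We have $\ell M/H\le1/L$. Fix $K$ so that, for large $T$, the coefficient of $\bar F$ is at most $1/2$. Iterate $L$ times, starting from $J=I$. The total backward extension is $O(L(\ell^2+M))=o(n)$, since $LMk_0\le n\le T$. So all intervals stay inside $I^+$. The final remainder is at most $2^{-L}CT$, which is negligible. ∎

### A.7 Finishing the proof

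For each stage $I$, define
$$
Z_I=\sum_u\Big(\frac{\theta_u}\varepsilon+\frac1{k_I}\Big),
$$
where $u$ ranges over the rounds $u\le\zeta$ of critical excursions launched in $I$. If $\mathcal E^*$ is full, in particular if $d=0$, then every $Z_I$ is zero.

*Step 1: reduction to the variables $Z_I$.* Each $\Theta_t$ is at most 2 and is determined by the next base round. Lemma A.5(a) therefore gives $\mathbb E\exp(\sum_t\Theta_t)\le\exp(\sum_tC/H_t)\le T^C$. So, outside a negligible event, $\sum_t\Theta_t\le L^2/2$, condition (S2) does not occur, and the conclusion of Lemma A.5(c) holds for every base round.

On this event, every noncritical excursion coincides with its thick part up to $\zeta$, and cannot trigger (S4). Rounds in $\mathcal R^*$ have total clock $O(\log T)$. If all $Z_I<1$, then critical excursions do not trigger (S4) either, and their total clock is $O(\log T)$. In that case (S3) fails, so the stop is caused by (S1).

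If instead $Z_I\ge1$, then $I$ contains a round before $\zeta$, so $H_\zeta\le3H_I$. Hence
$$
\mathbb E[H_\zeta]\le LM+3\sum_IH_I\,\mathbb P(Z_I\ge1)+\mathrm{negl}.\tag{A.14}
$$

*Step 2: a first bound.* By Lemma A.6, stage $I$ has $\widetilde O(\lambda\sqrt{n_I})$ critical rounds in expectation. Up to a negligible event, $Z_I\ge1$ requires one of two things. Either some critical round leads to a thin edge as in Lemma A.5(b), or $\sum_{\text{critical }t\in I}(\Theta_t/\varepsilon+\Lambda_t/k_I)\ge1$. Since $M/k_I\le\lambda$, Lemma A.5 and Markov's inequality give
$$
H_I\,\mathbb P(Z_I\ge1)=\widetilde O\big(\lambda^2\sqrt{n_I}\big).\tag{A.15}
$$
In Part 2, $\lambda=L^3$. Thus (A.7), (A.14) and (A.15) prove Part 2.

In Part 1, suppose first that $\ell_I<k_0$. Then $n_I=\widetilde O(M^{5/3})$ and $\lambda=\widetilde O(M^{1/3})$, so (A.15) is $\widetilde O(M^{3/2})$.

*Step 3: the remaining stages.* Suppose $\ell=\ell_I\ge k_0$. By Lemma A.3, every round counted in $Z_I$ has $\Gamma(X_u)\le\bar\lambda+CL\sqrt\ell$. So the cube $X_u+\square$ lies in
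$$
\mathcal W=\{x:\ |x|\le2M,\ \Gamma(x)\le CL^2\sqrt\ell\}.
$$
For $x$ in this cube, $\theta_u\le C/(Q_{S_u}(x)+1)$. Also, $Q_s(x)\le CM$ on $\mathcal W$, and $\ell\le M$. Lemmas A.7 and A.8 now give
$$
\begin{aligned}
\mathbb EZ_I&\le C\sum_{s\in\mathcal O}\int_{\mathcal W}\chi_I(s,x)\Big(\frac1{Q_s(x)+1}+\frac1\ell\Big)dx\\
&\le\frac{CM}{H_I\,\ell^{d+1}}\ \mathbb E\sum_{\text{base }t\in I^+}\operatorname{vol}\{x\in\mathcal W:|x-X_t|\le2L^2\ell\}+\mathrm{negl}.
\end{aligned}
$$
By Lemma A.2(c), each volume is $\widetilde O(\ell^{d-1/2})$. It is zero unless $\Gamma(X_t)\le CL^2\ell$. By Lemma A.6, this happens in $\widetilde O(\ell\sqrt{n_I})$ base rounds in expectation. Therefore
$$
H_I\,\mathbb P(Z_I\ge1)\le H_I\,\mathbb EZ_I=\widetilde O\big(M\sqrt{n_I/\ell}\,\big)=\widetilde O(M^{3/2}).
$$
There are $O(\log T)$ stages, and $M^{3/2}=\widetilde O(T^{3/4})$. Equations (A.7) and (A.14) prove Part 1. ∎

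## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

**The instance.** The states are $0,1,2,3$, the initial state is $0$, and $\rho=(4,4)$. The request $(j_1,j_2)$ is uniform on $\{\pm1\}^2$. For inventory $B=(B^{(1)},B^{(2)})$ and remaining horizon $H$, define the surplus of resource 1 and the shortage of resource 2 by
$$x=B^{(1)}-4H,\qquad \xi=4H-B^{(2)}.$$
We specify each action by its increments $(\Delta x,\Delta\xi)$ and a *loss*. Its consumption is $(4-\Delta x,\,4+\Delta\xi)$, and its reward is $20-2\Delta x-\text{loss}$.

| State | Action | $(\Delta x,\Delta\xi)$ | Loss | Next state |
|---|---|---|---|---|
| 0 | stay | $(j_1,\ j_2)$ | 0 | 0 |
| 0 | enter | $(j_1+\frac12,\ j_2-1)$ | 1 | 1 |
| 1 | exit | $(-\frac12,\ 0)$ | 0 | 0 |
| 1 | down | $(-1,\ 0)$ | 1 | 2 |
| 1 | up | $(0,\ 0)$ | 1 | 2 |
| 2 | down | $(0,\ 0)$ | 0 | 3 |
| 2 | up | $(1,\ 0)$ | 0 | 1 |
| 3 | down | $(0,\ j_2)$ | 0 | 1 |
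| any | null | $(4,\ -4)$ | 12 | unchanged |
| any | unlisted | $(0,\ 0)$ | 20 | unchanged |

All rewards and consumptions are nonnegative, and those of the null action are zero.

**Solving the stationary LP.** Scale the LP by $H$, and let $D_x,D_\xi$ be the total planned increments. The resource constraints are $D_x\ge-x$ and $D_\xi\le-\xi$.

By request balance, these totals are unchanged if we subtract $(j_1,j_2)$ from all increments at state 0, and $(0,j_2)$ from all increments at state 3. Do so, and decompose the flow into simple cycles. Every simple cycle has loss at least the $\ell_1$-norm of its total increment. Equality holds only for the following four:

- the stay loop, with increment $(0,0)$;
- the bridge (enter, exit), with increment $(0,-1)$;
- the down cycle $1\to2\to3\to1$, with increment $(-1,0)$;
- the up cycle $1\to2\to1$, with increment $(1,0)$.

Indeed, the two cycles that mix up and down have increment zero and loss 1. Null loops have norm at most 10, and unlisted loops have norm at most 2. The objective is therefore at most
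$$
20H-2D_x-|D_x|-|D_\xi|\ \le\ 20H+2x-|x|-\xi^+ .
$$
If $3|x|+2\xi^+<H$, this bound is attained. Every optimizer then uses the bridge $\xi^+$ times, the down cycle $x^+$ times, the up cycle $x^-$ times, and the stay loop otherwise.

At $x=\xi=0$, the unique optimizer always stays. So $G(\rho)=20$, $\mathcal R^*=\{0\}$, both resources bind, and $\Sigma$ is the identity. Assumption 3.1 holds.

**Behavior of FR.** As long as $3|x|+2\xi^+<H$, FR acts as follows, for every selector.

- At state 0, it enters with probability $\xi^+/Q_0$ and otherwise stays, where $H-3|x|-\xi^+\le Q_0\le H$.
- At state 1, it exits with probability $\xi^+/(\xi^++|x|)$.
- In all other cases it plays down if $x>0$ and up if $x<0$.

The value $\xi$ is an integer. The value $x$ is an integer at state 0 and lies in $\mathbb Z+\frac12$ elsewhere. State 3 is reached only with $x>0$. So the current state always has positive mass, and the completion rule is not used.

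Say that FR is *trapped* if it is at state 1 with $x=\frac12$ and $\xi\le0$. It then plays down and reaches state 2 with $x=-\frac12$. It re-solves, plays up, and returns to the same position. This repeats while $H\ge2$, with loss 1 every two rounds.

On any path, continued by null actions after exhaustion, the final value of $x$ is at least $-5$. The total reward is thus at most $20T+10$ minus the total loss. Hence
$$
V_T^{\rm FR}\le20T+10-(T/4-2)\,\mathbb P(\text{trapped by round }T/2).\tag{B.1}
$$
We show that this probability is $\Omega(T^{-1/4})$.

**Step 1: comparison with a random walk.** Let $n=\lfloor\delta T\rfloor$, where $\delta\le1/12$ is a small constant. The constants $C$, $\kappa$ and $p_0$ below do not depend on $\delta$.

Index the visits to state 0 by $i=0,1,\dots$, and let $(x_i,\xi_i)$ be the position at visit $i$. Let $W_i=(W_i^1,W_i^2)$ be the sum of the requests at earlier visits, extended independently if the visits cease. Its coordinates are independent simple random walks.

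Call a round *outside* if its state is not 0. Stop observing at the first of the following times:

- (a) visit $2n$, or a visit $i$ with $|W_i|_\infty>4\sqrt n$;
- (b) the start of an outside round that brings the number of outside rounds to at least $\sqrt n/4$;
- (c) the start of an outside round with $\xi<\xi_i/2$, where $i$ is the latest visit.

Let $U$ be the number of outside rounds begun by the stop. Each outside round moves each coordinate by at most 1, and so does the extra increment of each entry. Hence $|(x_i,\xi_i)-W_i|_\infty\le\sqrt n/2$ at observed visits. Throughout the observation, $|x|,|\xi|\le5\sqrt n$, at most $T/4$ rounds pass, and $T/2\le Q_0\le T$.

At a visit with $\xi_i=k\ge1$, FR enters with probability between $k/T$ and $2k/T$. Before the stop, each round at state 1 in the resulting excursion leads to an exit with probability at least $k/(20\sqrt n)$. So the observed length of the excursion has mean at most $C\sqrt n/k$. It follows that
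$$
\mathbb EU\le C\delta\sqrt n ,\tag{B.2}
$$
and (b) causes the stop with probability at most $C\delta$.

For a 1-Lipschitz function $F$, put $\mathcal LF(k)=\frac12\big(F(k+1)+F(k-1)\big)-F(k)$. From a visit to any later observed time, the change in $F(\xi)$ equals
$$
\sum_{\text{completed visits }i}\mathcal LF(\xi_i)+(\text{a martingale})+(\text{an error of size at most }2U).\tag{B.3}
$$
Taking $F(\xi)=|\xi-k|$ shows that the expected number of completed visits with $\xi_i=k$ is at most $C\sqrt n$.

During an excursion from level $k$, the process $\xi$ starts at $k-2$ or above and is a martingale with increments bounded by 1. By Kolmogorov's inequality, it triggers (c) with probability at most $\min\{1,C\sqrt n/k^3\}$. Thus (c) causes the stop with probability at most
$$
C\sqrt n\sum_{k\ge1}\frac kT\min\Big\{1,\frac{\sqrt n}{k^3}\Big\}=O(T^{-1/6}).
$$

**Step 2: many visits with a small shortage.** Let $b=\lceil n^{1/6}\rceil$. Call a visit *good* if it precedes the stop, $x_i\ge\sqrt n/2$, and $b\le\xi_i\le2b$. Let $V$ be the number of good visits.

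By Donsker's theorem, for large $n$ the following event has probability at least some constant $2p_0>0$:
$$
\max_{i\le2n}|W_i|_\infty\le4\sqrt n,\quad \min_{n\le i\le2n}W^1_i\ge\sqrt n,\quad W_n^2\le-\sqrt n,\quad W^2_{2n}\ge\sqrt n .
$$
For small $\delta$ and large $T$, Step 1 shows that, with probability at least $p_0$, this event holds and visit $2n$ is observed.

Let $F$ be the convex $C^1$ function that vanishes below $b$, has $F''=1/b$ on $[b,2b]$, and has slope 1 above $2b$. On the integers, $\mathcal LF\le b^{-1}\mathbf 1_{[b,2b]}$.

On the event that visit $n$ is observed and $W^2_n\le-\sqrt n$, apply (B.3) from visit $n$ until the stop or the first visit with $W_i^1<\sqrt n$, whichever is earlier. The initial value of $F$ is zero. The final value is nonnegative, and it is at least $\sqrt n/3$ on an event of probability at least $p_0$. By (B.2),
$$
p_0\sqrt n/3\le\mathbb EV/b+C\delta\sqrt n .
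$$
Fixing $\delta$ small gives $\mathbb EV\ge\kappa b\sqrt n$.

**Step 3: from a good visit to the trap.** From now on we ignore the observation stop. At a good visit, FR enters with probability at least $b/T$. It arrives at state 1 with $b-2\le\xi\le2b$ and $x=N+\frac12$, where $\sqrt n/3\le N\le6\sqrt n$.

Until FR exits or $x$ reaches $\frac12$, each lap $1\to2\to3\to1$ lowers $x$ by 1 and adds a fresh fair sign to $\xi$. Sample these signs in advance. They are independent of the randomness used at state 1.

With probability at least $\kappa$, the resulting walk hits $-b$ within $b^2$ steps without exceeding $3b$. By the reflection principle, it then stays nonpositive for $N$ more steps with probability at least $\kappa b/\sqrt N$.

On these two events, an exit is possible only in the first $b^2$ laps. In each of them it has probability at most $6b/N=o(1)$. Since $b^3=O(N)$, FR avoids all these exits with probability at least $\kappa$. It is then trapped after $N$ laps, before round $T/2$. Throughout, $|x|$ and $\xi^+$ are $O(\sqrt n)$, so the description of FR above applies.

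These trapping events are disjoint for different good visits. Hence
$$
\mathbb P(\text{trapped by round }T/2)\ge\kappa\,\mathbb EV\cdot\frac bT\cdot\frac b{n^{1/4}}\ge\kappa\,\frac{n^{3/4}}T=\Omega(T^{-1/4}).
$$
By (B.1), $V_T^{\rm FR}\le20T-\Omega(T^{3/4})$. By (1) and Theorem 5.2 of Chen (2026), $V_T^{\rm IR}\ge20T-O(\sqrt T)$. ∎

### B.2 Proof of Proposition 5.2

Replace $j_2$ by $0$ in the table above. Add a new initial state, whose entrance action has increments $(0,1)$, has loss 0, and leads to state 0. Its other actions are the null and unlisted loops. No other state leads to it, so the cycle analysis and (B.1) are unchanged. Assumption 3.1 holds, and $\Sigma=\operatorname{diag}(1,0)$.

FR reaches state 0 with $x=0$ and $\xi=1$. Until FR enters state 1, $\xi$ stays equal to 1 and $x$ is a simple random walk. While $|x|\le T^{2/3}$ and $t\le T/4$, FR enters with probability at least $1/T$ per round. So with probability at least $1-\exp(-1/4)-o(1)$, it enters by round $T/4$ with $|x|=O(T^{2/3})$.

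After entry, $\xi=0$, so FR does not exit. Each return to state 1 moves $x$ one unit closer to $\frac12$ until it gets there. Thus FR is trapped within $O(T^{2/3})$ further rounds. By (B.1), $V_T^{\rm FR}\le20T-\Omega(T)$, while $V_T^{\rm IR}\ge20T-O(\sqrt T)$ as before. ∎
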